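# The Size of Bases for Point Containment and Integer Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Althaus, Eisenbrand, Funke and Mehlhorn test containment in the integer hull of a polytope in $\mathbb{R}^d$ by finding a basis of $O(d^2 2^d)$ constraints. We show that their largest basis has exactly $3\cdot 2^d-d-3$ constraints. We then consider the problem behind their scheduling application: is a given vector a sum of $k$ integer points of a polyhedron? We construct systems for which every subsystem that certifies the answer "no" has at least $2^{2^{d-4}}$ constraints, for $d\ge5$ and a suitable $k$. We also prove that $2^{2^d-d-1}$ constraints suffice for every $k$. Thus the method of small bases extends to this problem, but the bases must be doubly exponential in the dimension.

## 1 Introduction

We study how many constraints are needed to determine the answer to two questions about a polyhedron $P=\{x\in\mathbb{R}^d\mid Ax\le b\}$ with $m$ rational constraints. The *point containment problem* asks whether $x^*\in\mathbb{Q}^d$ lies in the integer hull $P_I=\operatorname{conv}(P\cap\mathbb{Z}^d)$. The *integer decomposition problem* asks whether $y\in\mathbb{Z}^d$ has a *$k$-decomposition* in $P$, that is, a multiset of $k$ integer points of $P$ with sum $y$. In scheduling, $y$ counts the jobs of each of $d$ types, $k$ is the number of machines, and $P$ describes the loads that one machine can take.

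In the plane, $y$ has a $k$-decomposition if and only if $y/k\in P_I$. From dimension three on, the two problems differ.

Althaus, Eisenbrand, Funke and Mehlhorn [2] solve point containment in fixed dimension in expected time linear in $m$. They compute a canonical simplex $\Sigma(x^*,P)$, which contains $x^*$ exactly when $P_I$ does. Their key step is that a *basis*, a minimal subsystem with the same simplex, has at most $2d(2d+1)(2^d-1)$ constraints. Upper and lower bounds on the variables are always present and are not counted. Our first result determines how far this estimate can be improved.

THEOREM 1.1. *For every $d\ge1$, the largest size of a basis for $\Sigma(x^*,P)$ is exactly $3\cdot2^d-d-3$.*

Our main result concerns the decomposition problem. Let $h(d,k)$ be the smallest number with the following property: whenever a vector has no $k$-decomposition satisfying a system in $d$ variables, it has none satisfying some subsystem of at most $h(d,k)$ constraints.

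THEOREM 1.2. *Let $d\ge5$. For $2\le k\le 2^{d-4}+1$,*

$$\left\lfloor\frac{2^{d-3}}{k-1}\right\rfloor^{k-1}\le h(d,k)\le\left(\frac{e\,2^d}{k-1}\right)^{k-1}.$$

*For every $k$ one has $h(d,k)\le 2^{2^d-d-1}$, and for every $k>2^{d-4}$ one has $h(d,k)\ge2^{2^{d-4}-1}$. In particular,*

$$2^{2^{d-4}}\le\max_k h(d,k)\le2^{2^d-d-1}.$$

So $\log_2h(d,k)=(k-1)(d-\log_2k+O(1))$ until $k$ reaches $2^{d-4}$, and $\log_2h(d,k)=\Theta(2^d)$ from then on. The implied constants are absolute. We do not determine the constant in the second estimate.

The lower bound applies to every LP-type formulation over the rows of $Ax\le b$ whose value determines the answer, since a basis of a "no" instance is then itself a "no" instance. It is a bound on the size of bases, not on the running time of arbitrary algorithms. The upper bound yields an algorithm that is linear in $m$.

THEOREM 1.3. *Let $d$ be fixed. Suppose that the variables have given upper and lower bounds, and that these bounds, $y$, $k$ and each constraint have encoding length $O(\varphi)$. Then the integer decomposition problem can be solved with an expected number of $O(m+\varphi^{c}\log m)$ arithmetic operations, where $c$ depends only on $d$. The algorithm returns a decomposition, or at most $2^{2^d-d-1}$ constraints which together with the bounds admit none.*

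## 2 Related work

Doignon [5], Bell [3] and Scarf [14] proved that an integer infeasible system in $d$ variables has an integer infeasible subsystem of at most $2^d$ constraints. Scarf's version for optimization (Theorem 3.1 below) shows that $2^d$ constraints also certify $x^*\notin P_I$. Aliev et al. [1] extend Doignon's theorem to systems with a prescribed number of integer solutions. A $k$-decomposition is an integer point in dimension $d(k-1)$, so $h(d,k)\le2^{d(k-1)}$. This bound grows with $k$.

Eisenbrand and Shmonin [6] showed that a decomposition needs at most $2^d$ distinct points, by replacing two points of equal parity with two copies of their midpoint. Goemans and Rothvoss [8] solved the decomposition problem in polynomial time for fixed $d$, with an exponent $2^{O(d)}$. Koana and Kumabe [10] proved that bin packing is fixed-parameter tractable in the number of item types. Jansen, Ohnesorge and Schumacher [9] handle general polytopes in time $2^{2^{O(d)}}$ times a polynomial in the input length.

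The formulation in [10] has $(d+1)d^d$ integer variables. Applying the theorems of Doignon and Scarf to it gives $h(d,k)\le 2^{O(d^{d+1})}$. This is the best bound independent of $k$ that we can extract from earlier work. Our upper bound combines the relaxation argument of Bell and Scarf with a version of the exchange in [6] that acts on two decompositions at once.

Kowalik et al. [11] proved that, under the Exponential Time Hypothesis, the running time for membership in an integer cone must be doubly exponential in $d$. Following an example in [8], they place generators above the vertices of a cube, and they store several equations in the digits of one number. We use both devices. Their systems have only $O(2^d)$ constraints, so they give no larger lower bound on $h(d,k)$. For our purpose, each of doubly exponentially many decompositions must have a vertex of its own. We achieve this by making the summands compute a square.

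## 3 The exact size of a basis for point containment

In this section the variables are restricted to a box, and $P_I\ne\emptyset$. A *relaxation* of $P$ is a polytope defined by the box and some of the constraints. The procedure of [2] starts with $F_0=P_I$ and $w_0=x^*$, and performs the following steps for $i=0,1,\dots$

1. Let $u_i$ be the lexicographically smallest integer point of $F_i$.
2. Stop if $w_i=u_i$, or if the ray from $u_i$ through $w_i$ meets $F_i$ only in $u_i$.
3. Let $w_{i+1}$ be the last point of $F_i$ on this ray. Let $F_{i+1}$ be the face of $F_i$ that has $w_{i+1}$ in its relative interior.

If it stops at $i=s$, then $\Sigma(x^*,P)=\operatorname{conv}(u_0,\dots,u_s)$.

We have $u_i\notin F_{i+1}$, since otherwise the ray would continue in $F_{i+1}$ beyond $w_{i+1}$. Hence the dimensions of the faces strictly decrease, and the points $u_i$ strictly increase in lexicographic order. If $s\ge1$, then $w_s$ lies in the relative interior of $F_s$, and stopping forces $F_s=\{u_s\}$.

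We use the following result of Scarf [14].

THEOREM 3.1. *An integer program in $\delta$ variables with a finite optimum has the same optimal value as its restriction to some set of at most $2^\delta-1$ of its inequalities.*

LEMMA 3.1. *Let $L$ be an affine subspace of dimension $\delta$ spanned by integer points, and let $\kappa$ be an injective rational affine map on $\mathbb{R}^d$. Suppose that $u$ minimizes $\kappa$ lexicographically over $P\cap L\cap\mathbb{Z}^d$. Then there are at most $2^\delta-1$ constraints such that, for every relaxation $Q$ that keeps them, $u$ minimizes $\kappa$ over $Q\cap L\cap\mathbb{Z}^d$.*

*Proof.* For small rational $\varepsilon>0$, the function $\sum_j\varepsilon^j\kappa_j$ orders the finitely many integer points of the box as $\kappa$ does. Identify $L\cap\mathbb{Z}^d$ with $\mathbb{Z}^\delta$ and apply Theorem 3.1 to this objective. ∎

LEMMA 3.2. *Some relaxation $Q$ with at most $3\cdot2^d-d-3$ constraints has $\Sigma(x^*,Q)=\Sigma(x^*,P)$.*

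*Proof.* By Lemma 3.1 with $\kappa(x)=x$, at most $2^d-1$ constraints preserve $u_0$. We keep them.

Suppose first that $s=0$. If $x^*=u_0$, we are done. Otherwise $x^*-u_0$ lies outside the cone generated by $P_I-u_0$. So there is a rational affine function $g$ with $g\ge0$ on $P_I$, $g(u_0)=0$ and $g(x^*)<0$. Lemma 3.1 with $\kappa(x)=(g(x),x)$ gives at most $2^d-1$ further constraints that keep $g\ge0$ valid on $Q_I$. The procedure then stops at $u_0$ for $Q$ too, and $2(2^d-1)\le3\cdot2^d-d-3$.

Now let $s\ge1$. Put $L_0=\mathbb{R}^d$ and $L_i=\operatorname{aff}F_i$ for $i\ge1$. For each $i<s$, choose a rational affine map $g$ as follows. Its first component is nonnegative on $F_i$ and vanishes there exactly on $F_{i+1}$. Its other components have $L_{i+1}$ as their common zero set. Then $u_{i+1}$ minimizes $(g(x),x)$ lexicographically over $P\cap L_i\cap\mathbb{Z}^d$, and we keep the constraints supplied by Lemma 3.1. The resulting relaxation $Q$ has at most

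$$(2^d-1)+\sum_{\delta=1}^d(2^\delta-1)=3\cdot2^d-d-3$$

constraints.

Let $E_i=\operatorname{conv}(Q\cap L_i\cap\mathbb{Z}^d)$. The map $g$ chosen for $i$ is lexicographically nonnegative on $E_i$ and vanishes exactly on $L_{i+1}$. Hence $E_{i+1}$ is a face of $E_i$, and its smallest integer point is $u_{i+1}$. This face contains $w_{i+1}$ but not $u_i$, so the ray from $u_i$ through $w_i$ leaves $E_i$ at $w_{i+1}$. Since $F_{i+1}\subseteq E_{i+1}$ and both have affine hull $L_{i+1}$, the point $w_{i+1}$ lies in the relative interior of $E_{i+1}$. By induction, the procedure for $Q$ visits $E_0,\dots,E_s$ and returns $u_0,\dots,u_s$. ∎

Applying the lemma to a basis itself shows that every basis obeys this bound. The unit cube attains it.

LEMMA 3.3. *There is a system with $P_I=[0,1]^d$ and a point $x^*$ for which every basis has at least $3\cdot2^d-d-3$ constraints.*

*Proof.* Take the box $[-1,2]^d$. Let $Z$ consist of the points with one coordinate in $\{-1,2\}$ and all others in $\{0,1\}$. These points lie on a sphere around $(\frac12,\dots,\frac12)$, and the integer points of the enclosed ball are exactly $Z\cup\{0,1\}^d$. So $K=\operatorname{conv}(Z\cup\{0,1\}^d)$ has no other integer points, and each $z\in Z$ is a vertex of $K$.

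The system consists of a description of $K$ and, for each $z\in Z$, one *cut* that removes $z$ and no other integer point of $K$. Then $P_I=[0,1]^d$. Choose $1>x^*(1)>\dots>x^*(d)>0$. Each round of the procedure scales the remaining coordinates until the first of them equals one. It therefore returns $u_i=(1^i,0^{d-i})$ for $i=0,\dots,d$, where exponents denote repetition.

Let $Q$ be a relaxation with the same simplex. Its run visits $d+1$ faces $E_0,\dots,E_d$, so $\dim E_i=d-i$. As $E_i$ contains $u_i,\dots,u_d$, its affine hull is $L_i=\{x\mid x(1)=\dots=x(i)=1\}$, and $E_i=Q_I\cap L_i$. This excludes two kinds of points from $Q$. Below, $*$ stands for an arbitrary $0/1$ string of the appropriate length.

First, $E_{i+1}$ is a facet of $E_i$, so $x(i+1)\le1$ holds on $E_i$. This excludes the points $(1^i,2,*)$ with $0\le i<d$. There are $2^d-1$ of them.

Second, no integer point of $E_i$ precedes $u_i$. This excludes the points $(1^i,0^{j-i-1},-1,*)$ with $0\le i<j\le d$. There are $\sum_{j=1}^dj2^{d-j}=2^{d+1}-d-2$ of them.

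All these points lie in $Z$, and each violates only its own cut. So $Q$ keeps at least $3\cdot2^d-d-3$ cuts. ∎

This proves Theorem 1.1.

## 4 Integer decomposition in arbitrary dimension

We first bound $h(d,k)$ from above and then construct the lower bound. No box is assumed until Section 4.4. For a finite multiset $V\subseteq\mathbb{Z}^d$ and a function $f$, write $f(V)=\sum_{v\in V}f(v)$, where points are counted with multiplicity.

### 4.1 The upper bound

The *pattern* of $V$ is the set of residue classes modulo $2$ that contain an odd number of members of $V$. It is a subset of $\mathbb{F}_2^d$. Two decompositions with the same pattern can be averaged.

LEMMA 4.1. *Let $V$ and $V'$ be $k$-decompositions of $y$ with the same pattern. Then $y$ has a $k$-decomposition $W$ in $\operatorname{conv}(V\cup V')$ such that $f(W)\le\frac12(f(V)+f(V'))$ for every convex $f:\mathbb{R}^d\to\mathbb{R}$.*

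*Proof.* Each residue class contains an even number of the $2k$ members of $V$ and $V'$ taken together. Split these members into $k$ pairs of congruent points, and let $W$ consist of the midpoints. They are integral and sum to $y$. The inequality follows by applying convexity to each pair. ∎

Let $\pi(d,k)$ be the largest number of patterns that occur among the $k$-decompositions of a single vector.

THEOREM 4.1. *Let $f_1,\dots,f_m:\mathbb{R}^d\to\mathbb{R}$ be convex. If no $k$-decomposition $V$ of $y$ satisfies all the conditions $f_j(V)\le t_j$, then at most $\pi(d,k)$ of these conditions already exclude every $k$-decomposition of $y$.*

*Proof.* We may assume that no condition can be dropped, and we show $m\le\pi(d,k)$. For each $j$ there is a decomposition $V_j$ that violates only condition $j$. Let $\mathcal V$ be the finite set of $k$-decompositions of $y$ in $\operatorname{conv}(V_1\cup\dots\cup V_m)$.

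Call $s\in\mathbb{R}^m$ *free* if no $V\in\mathcal V$ has $f_j(V)<s_j$ for all $j$. Start with

$$s_j=\min\{f_j(V)\mid V\in\mathcal V,\ f_j(V)>t_j\}.$$

This vector is free, because on $\mathcal V$ the inequality $f_j(V)<s_j$ is equivalent to $f_j(V)\le t_j$. For $j=1,\dots,m$ in turn, replace $s_j$ by

$$\min\{f_j(V)\mid V\in\mathcal V,\ f_i(V)<s_i\text{ for all }i\ne j\},$$

and let $W_j$ attain this minimum. Since $s$ is free, a replacement does not decrease $s_j$. In particular, $V_j$ is a candidate in step $j$, so the minimum exists. The new vector is free by construction.

At the end, $f_j(W_j)=s_j$ and $f_i(W_j)<s_i$ for all $i\ne j$. If two of $W_1,\dots,W_m$ had the same pattern, Lemma 4.1 would give $W\in\mathcal V$ with $f_i(W)<s_i$ for every $i$. This is impossible, since $s$ is free. ∎

Taking $f_j(x)=\max\{0,a_j^Tx-b_j\}$ and $t_j=0$ gives $h(d,k)\le\pi(d,k)$. It remains to count patterns. The pattern $S$ of a $k$-decomposition of $y$ satisfies

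$$|S|\le k,\qquad |S|\equiv k,\qquad \sum_{v\in S}v\equiv y\pmod 2 .$$

The congruences are $d+1$ independent linear equations over $\mathbb{F}_2$ for the indicator vector of $S$. Hence $\pi(d,k)\le2^{2^d-d-1}$.

For small $k$, delete one element from each nonempty pattern and leave the empty pattern unchanged. This map is injective: the parity of the size of the image tells whether an element was deleted, and the sum identifies that element. So for $1\le k-1\le2^d$,

$$\pi(d,k)\le\sum_{j=0}^{k-1}\binom{2^d}{j}\le\left(\frac{e\,2^d}{k-1}\right)^{k-1}.$$

This proves the upper bounds in Theorem 1.2. For the general conditions of Theorem 4.1, the bound that is independent of $k$ is exact.

PROPOSITION 4.1. *Let $d\ge2$, $r=2^d-d-1$ and $k\ge(d+1)r$. Then there is an instance of Theorem 4.1 in which $2^r$ conditions are needed.*

*Proof.* Let $y=(r,\dots,r)$. One condition, with $f$ the distance to $[0,1]^d$ and $t=0$, confines $V$ to $\{0,1\}^d$. Let $\lambda_v$ be the multiplicity of $v$, and let $J$ be the set of the $r$ vertices with at least two ones. Every vector in $\{0,1\}^J$ extends to the multiplicities of a $k$-decomposition of $y$: add at most $dr$ unit vectors and fill up with copies of the origin. For each $I\subseteq J$, impose

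$$\sum_{v\in I}\lambda_v-\sum_{v\in J\setminus I}\lambda_v\le|I|-1 .$$

This has the form $f(V)\le t$, since every function on $\{0,1\}^d$ extends to a convex function on $\mathbb{R}^d$. A decomposition violates the condition for $I=\{v\in J\mid\lambda_v\ge1\}$. The indicator vector of $I$ violates no other condition, so all $2^r$ are needed. ∎

### 4.2 The lower bound

The conditions in Proposition 4.1 see all summands at once, whereas a constraint of $P$ sees one summand at a time. We therefore build a polytope in which a single summand records the whole decomposition. There will be $n$ summands that each hold one digit of a number $T$ and a copy of $T$. Their sum contains a quadratic function of $T$. This forces the last summand onto a parabola, whose points can be cut off one by one.

Let $n\ge1$ and $q\ge2$ be integers, and put $N=q^n$. Assume that

$$k=n+1\ \text{ and }\ nq\le2^{d-3},\qquad\text{or}\qquad k>n+1\ \text{ and }\ nq<2^{d-3}.\tag{4.1}$$

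Throughout, $1\le i\le n$, $0\le a<q$ and $0\le t,T<N$ are integers. We write $T=\sum_ia_i(T)q^{i-1}$ for the expansion in base $q$. We split the coordinates as $\mathbb{R}^d=\mathbb{R}\times\mathbb{R}^{d-3}\times\mathbb{R}\times\mathbb{R}$ and set $y=(1,0,0,0)$.

1. Choose distinct labels $\chi(i,a)\in\{0,1\}^{d-3}$. If $k>n+1$, choose them nonzero.

2. Let $B\ge kN$ be a power of two. For $w=(w(0),\dots,w(2n))\in\mathbb{Z}^{2n+1}$, put $\langle w\rangle=\sum_lw(l)B^l$. With $e_i$ the unit vectors and $\mathbf 1$ the all-ones vector of $\mathbb{Z}^n$, define
$$E(i,a,t)=\bigl(aq^{i-1},\ e_i,\ te_i-aq^{i-1}\mathbf 1\bigr)\in\mathbb{Z}^{2n+1}.$$

3. Define the *digit points*
$$p(i,a,t)=\bigl(0,\ \chi(i,a),\ \langle E(i,a,t)\rangle,\ (2aq^{i-1}+1)\,t\bigr).$$

4. Define the *closing points*
$$r(T)=y-\sum_{i=1}^np(i,a_i(T),T).$$

5. Let $K$ be the convex hull of all digit points and closing points, together with the origin if $k>n+1$.

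Let $V_T$ consist of $r(T)$, the $n$ points $p(i,a_i(T),T)$, and $k-n-1$ copies of the origin. It is a $k$-decomposition of $y$ in $K$.

We have $\sum_iE(i,a_i(T),T)=(T,\mathbf 1,0)$. So the first coordinate of $r(T)$ is $1$, and its last two coordinates are

$$\bigl(-T-D,\ -g(T)\bigr),\qquad\text{where } D=B+\dots+B^n,\quad g(T)=2T^2+nT.\tag{4.2}$$

LEMMA 4.2. *Let $x$ be an integer point of $K$. Then one of the following holds.*

*(a) The point $x$ is a digit point, or $k>n+1$ and $x=0$.*

*(b) We have $x(1)=1$ and $x(d-1)=-T-D$ for an integer $0\le T<N$. Moreover $x(d)\le-g(T)$, with equality only if $x=r(T)$.*

*Every closing point is a vertex of $K$.*

*Proof.* We have $x(1)\in\{0,1\}$. Let $x(1)=0$. Then $x$ is a convex combination of digit points and, if present, the origin. The second block of $x$ is an integer point of $[0,1]^{d-3}$, hence a vertex of this cube. So all points with positive weight have the same label. Thus either $x$ is the added origin, or $x$ lies on the segment from $p(i,a,0)$ to $p(i,a,N-1)$ for one pair $(i,a)$. Consecutive digit points on this segment differ by

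$$\bigl(0,\ 0,\ B^{n+i},\ 2aq^{i-1}+1\bigr).$$

This vector is primitive, because one entry is a power of two and another is odd. Hence $x$ is a digit point.

Let $x(1)=1$. Then $x=\sum_\tau\mu_\tau r(\tau)$ is a convex combination of closing points. By (4.2), $T=\sum_\tau\mu_\tau\tau$ is an integer with $0\le T<N$, and $x(d-1)=-T-D$. Since $g$ is strictly convex,

$$x(d)=-\sum_\tau\mu_\tau g(\tau)\le-g(T),$$

with equality only if $\mu_T=1$. Applied to $x=r(T)$, this also shows that $r(T)$ is a vertex. ∎

LEMMA 4.3. *The only $k$-decompositions of $y$ in $K$ are $V_0,\dots,V_{N-1}$.*

*Proof.* By the first coordinate, a decomposition has exactly one point $x$ of type (b). Let $T$ be its parameter. The other points are digit points $p(i_l,a_l,t_l)$, at most $k-1$ of them, and copies of the origin. Put

$$\Delta=\sum_lE(i_l,a_l,t_l)-(T,\mathbf 1,0).$$

Coordinate $d-1$ of the decomposition says that $\langle\Delta\rangle=0$. The definition of $\Delta$ involves at most $k$ vectors, whose entries have absolute value less than $N$. So all entries of $\Delta$ have absolute value less than $B$. If $\Delta\ne0$, then $\langle\Delta\rangle=0$ would make its first nonzero entry divisible by $B$. Therefore $\Delta=0$.

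We read off the three blocks of this equation. The middle block says that each index $i$ occurs exactly once, so the digit points are $p(i,a_i,t_i)$ for $i=1,\dots,n$. The first block says that $\sum_ia_iq^{i-1}=T$, so $a_i=a_i(T)$. The last block says that $t_i=\sum_ja_jq^{j-1}=T$ for every $i$. Finally, $x$ is $y$ minus the sum of these digit points, which is $r(T)$. ∎

THEOREM 4.2. *Under assumption (4.1), $h(d,k)\ge q^n$.*

*Proof.* Take a system that describes $K$. For each $T$, add a cut that removes the vertex $r(T)$ and no other integer point of $K$. By Lemma 4.3, the resulting system admits no $k$-decomposition of $y$. The only closing point in $V_T$ is $r(T)$, so $V_T$ satisfies every constraint except cut $T$. Hence a subsystem without a decomposition contains all $N$ cuts. ∎

For $2\le k\le2^{d-4}+1$, take $n=k-1$ and $q=\lfloor2^{d-3}/n\rfloor\ge2$. At $k=2^{d-4}+1$ this gives $2^{2^{d-4}}$. For any $k>2^{d-4}$, we may take $q=2$ and $n=2^{d-4}-1$. This completes the proof of Theorem 1.2.

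### 4.3 Integer cones and packing

The same growth occurs when the number of summands is free, and when the constraints are packing constraints. In *vector bin packing* with $d$ item types, the load of a bin is a vector in $\mathbb{Z}^d_{\ge0}$, and each resource imposes one inequality with nonnegative coefficients on it.

COROLLARY 4.1. *Let $d\ge6$.*

*(a) If $y$ is not a sum of any number of integer points of $P\subseteq\mathbb{R}^d$, then at most $2^{2^d-d}$ constraints certify this. Some instances need at least $2^{2^{d-5}}$.*

*(b) If a vector bin packing instance with $d$ item types does not fit into its $k$ bins, then at most $2^{2^d-d-1}$ resources certify this. Some instances need at least $2^{2^{d-5}}$.*

*Proof.* For the upper bound in (a), repeat the proof of Theorem 4.1, letting $\mathcal V$ contain decompositions of all sizes up to $\max_j|V_j|$. The pairing in Lemma 4.1 still works and gives a decomposition of size $(|V|+|V'|)/2$. Patterns now satisfy $d$ independent equations instead of $d+1$. The upper bound in (b) is part of Theorem 1.2.

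For the lower bounds, take the system of Theorem 4.2 in dimension $d-1$ with $N=2^{2^{d-5}}$ cuts. For (a), add the equation $x(d)=1$ and use the target $(y,k)$.

For (b), translate $K$ by an integer vector into the nonnegative orthant, and translate $y$ by $k$ times this vector. Choose an integer $C$ larger than every coordinate sum on $K$. Let the demand be $(y,\,kC-\mathbf 1^Ty)\in\mathbb{Z}^d_{\ge0}$. One resource imposes $\mathbf 1^Tx\le C$. Each constraint $a^Tx\le\beta$ of the translated system becomes the resource

$$\bigl((a,0)+M\mathbf 1\bigr)^Tx\le\beta+MC,$$

where $M$ is large enough to make all data positive. A packing into $k$ bins has $\mathbf 1^Tx=C$ in every bin. Deleting the last coordinate would thus give a decomposition, so no packing exists. If the resource of cut $T$ is omitted, the loads $(v,\,C-\mathbf 1^Tv)$ with $v\in V_T$ form a packing. ∎

### 4.4 An LP-type formulation

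We now prove Theorem 1.3, following the scheme of [2]. An *LP-type problem* [12] assigns a value $\omega(G)$ to each subset $G$ of a set of $m$ constraints. The value must be monotone under inclusion. It must also be local: if $F\subseteq G$ have the same value, then a constraint that increases the value of $G$ increases that of $F$. A basis is a set whose proper subsets all have smaller value.

We use two known results.

- If all bases have constant size, then a basis with the value of the whole set can be found with an expected number of $O(m)$ violation tests and $O(\log m)$ basis computations on sets of constant size [4, 7].
- For fixed dimension and rational polytopes $R$ and $R'$, one can decide in polynomial time whether some sum of integer points of $R$ lies in $R'$, and find such a sum [8].

Let the variable bounds lie within $[-U,U]^d$ for an integer $U$, and put $\ell(x)=\sum_i(2U+1)^{d-i}x(i)$. This function is injective on the integer points of the box. Let $f(x)=(k+1)^{\ell(x)}$. The function $f$ is convex and serves only for the analysis. For a $k$-decomposition $V$ in the box, the digits of $f(V)$ in base $k+1$ are the multiplicities of the points. So $f(V)$ determines $V$.

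For a set $G$ of constraints, let $\omega(G)$ be the minimum of $f(V)$ over the $k$-decompositions of $y$ that satisfy $G$ and the bounds. Let $V(G)$ be the unique minimizer. Put $\omega(G)=\infty$ if there is no decomposition.

Monotonicity is clear. A constraint increases a finite value $\omega(G)$ exactly when it cuts off a point of $V(G)$, and no constraint increases the value $\infty$. This gives locality.

*Size of a basis.* Let $G$ be a basis. Apply Theorem 4.1 to the constraints in $G$ and the bounds. If $\omega(G)$ is finite, include the condition $f(V)\le t$, where $t$ is so little below $\omega(G)$ that no decomposition in the box has a value strictly between the two. We obtain $G'\subseteq G$ with $\omega(G')=\omega(G)$ and $|G'|\le2^{2^d-d-1}$. Since $G$ is a basis, $G'=G$.

*Violation test.* No two distinct points of $V(G)$ are congruent modulo $2$. Otherwise the exchange of [6], which replaces them with two copies of their midpoint, would decrease $f$. So $V(G)$ has at most $2^d$ distinct points, and a test takes a constant number of operations.

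*Basis computation.* A set of constant size has constantly many subsets, so it suffices to compute $V(G)$ for $G$ of constant size. Let $R$ be the polytope defined by $G$ and the bounds. Applying [8] to $R\times\{1\}$ and the point $(y,k)$ tests whether a decomposition exists. If one does, we minimize the digits of $f(V)$ from the top by repeating the following steps until $k=0$.

1. Find by binary search the smallest integer $\gamma$ such that $y$ has a $k$-decomposition in $R\cap\{\ell\le\gamma\}$. This decomposition contains the unique integer point $u\in R$ with $\ell(u)=\gamma$.
2. Replace $R$ by $R\cap\{\ell\le\gamma-1\}$. Find by binary search the smallest integer $\mu\in[0,k]$ such that the segment from $(y,k)$ to $(y-\mu u,\,k-\mu)$ contains a sum, possibly empty, of integer points of $R\times\{1\}$.
3. Output $u$ with multiplicity $\mu$, and replace $(y,k)$ by $(y-\mu u,\,k-\mu)$.

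The integer points of the segment in Step 2 are $(y-\nu u,\,k-\nu)$ with $\nu=0,\dots,\mu$. So $\mu$ is the least possible multiplicity of $u$. Each round outputs a new point of $V(G)$, so there are at most $2^d$ rounds. Each round makes $O(\varphi)$ calls to the algorithm of [8] on inputs of size $O(\varphi)$.

A basis computation therefore takes time polynomial in $\varphi$, and the expected total is $O(m+\varphi^c\log m)$. If the final basis has finite value, its minimizer is a decomposition in $P$. Otherwise the basis is the required certificate. This proves Theorem 1.3.
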